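# RECOVERING INCENTIVES IN ZERO-SUM STOPPING GAMES FROM WHO STOPPED AND WHEN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two opposing players watch a diffusion, and either may end the game in exchange for a time-dependent transfer. An observer knows the dynamics and the base payoffs but never sees the state. Each record says only who stopped and when. We show that these records determine both transfers. Under a single-crossing condition, every law of the records that reaches the horizon with positive probability is an equilibrium outcome, and the transfers generating it are unique at all dates at which they can be paid. We then show that this inverse problem is Lipschitz stable. If the true boundaries are $C^2$, an arbitrary perturbation of size $\varepsilon$ in Kolmogorov distance moves the transfers and the game value by $O(\varepsilon)$ in every $L^q$, $q<\infty$, and by $O(\varepsilon\log(1/\varepsilon))$ uniformly, away from the initial date. Exact inversion of the empirical law of $n$ records, with no smoothing or tuning, therefore recovers both unknown functions at the parametric rate $n^{-1/2}$. This rate is optimal, and the error satisfies a functional central limit theorem. The proof rests on a conservation law for the product of the marginal value and the density of surviving games.

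## 1 INTRODUCTION

Records of terminated contracts usually contain a date and a responsible party. A worker quit or was dismissed, or an option was exercised or cancelled. The quantity that drove the decision, such as the current worth of the relationship, is often known only to the two parties. We ask what such records reveal about the payments attached to termination.

Anonymous (2026) recovers two time-dependent transfers in a zero-sum stopping game from its two stopping boundaries. That method needs the state to be observed, and its finite-sample guarantees cover only constant transfers. Yet the usual reason for letting a transfer depend on time alone is that outsiders cannot see the state (Kruse & Strack, 2019). This leaves open whether the incentives can be recovered from what outsiders do see, and how much data it takes.

The natural procedure first finds boundaries that reproduce the observed law and then finds transfers that implement them. It looks unstable. The empirical law is atomic, so the fitted boundaries are infinite at all but finitely many dates, and boundary sensitivity formulas do not apply. A comparison argument locates the fitted stopping regions only to within $n^{-1/4}$.

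We show that the transfers are much more accurate than this. The forward and backward halves of the procedure use the same stopping regions, and a conservation law makes the fine structure of those regions cancel. Our contributions are as follows.

- First, we characterize the observable outcomes and the incentives behind them. Every law that reaches the horizon comes from exactly one pair of boundaries, and we describe all transfers that generate it (Theorem 1). No regularity of the law is needed, and no equilibrium check can fail.
- Second, we prove a Lipschitz estimate for the map from laws to transfers, at a regular law and against arbitrary perturbations. We also compute the derivative of this map (Theorems 2 and 3).
- Finally, we show that the plug-in estimator attains the optimal rate $n^{-1/2}$ and has a Gaussian limit (Theorem 4).

## 2 RELATED WORK

**Inverse stopping design.** Kruse & Strack (2019) implement one càdlàg boundary with summable downward jumps, using the state reflected at that boundary. Our transfer formula and its verification are two-sided versions of theirs. Anonymous (2026) treats two smooth boundaries through a Neumann problem followed by a global test. Both works take boundaries as input. For one player, a time-dependent transfer is also the multiplier of a constraint on the law of the stopping time (Beiglböck et al., 2018; Deng & Zhang, 2026). That duality uses convexity of the value in the transfer, which a game lacks.

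**Inverse first-passage problems.** Anulova (1980), Chen et al. (2011) and Ekström & Janson (2016) recover one boundary function from the law of a hitting time. Our Theorem 1(i) adapts their discretization and strict-crossing arguments to two boundaries with labelled exits. Zhang et al. (2014) compute two boundaries numerically, and Mercer (2025) proves existence for an asymmetric Brownian problem arising from a particle system.

**Estimating incentives.** Hotz & Miller (1993) invert choice probabilities when the persistent state is observed, and van der Laan et al. (2025) develop efficient inference in that setting. With a latent state, Abbring (2012) and Abbring & Yu (2026) identify hitting-time models whose thresholds do not vary with calendar time. Fudenberg et al. (2020) estimate a symmetric moving boundary, and Newton & Vega Coso (2026) estimate diffusion coefficients from exit sides and times. We know of no earlier stability estimate or convergence rate for nonparametric stopping transfers with a hidden diffusion state.

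## 3 PROBLEM SETUP

**Forward game.** On $[0,T]$ the state solves
$$dX_t=\mu(t,X_t)\,dt+dW_t,\qquad X_0\sim\nu,$$
where $\nu$ has a positive continuous density. Write $\varphi_{t,s}$ for the flow of this equation, a family of increasing bijections of $\mathbb R$ extended to fix $\pm\infty$. Put
$$\mathcal A=\tfrac12\partial_{xx}+\mu\partial_x,\qquad \mathcal B=\tfrac12\partial_{xx}-\mu\partial_x .$$
Max and Min choose stopping times $\tau,\vartheta\in[t,T]$. With $\zeta=\tau\wedge\vartheta$, Min pays Max
$$J_{t,x}(\tau,\vartheta)=\mathbb E_{t,x}\Big[\int_t^\zeta g(s,X_s)\,ds+\alpha(\tau)1_{\{\tau\le\vartheta,\ \tau<T\}}+\beta(\vartheta)1_{\{\vartheta<\tau\}}+h(X_T)1_{\{\zeta=T\}}\Big].$$
The law $\nu$ and the functions $\mu,g,h$ are known. These functions are smooth and bounded, with bounded derivatives. The unknown transfers $\alpha,\beta$ are bounded Borel functions on $[0,T)$. We assume *single crossing*: $g_x>0$ and $h'\ge0$.

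This is a normal form. A smooth elliptic volatility is removed by a change of the space variable. A discount rate $\varrho$, running payoff $f$ and base settlement $\ell$ are absorbed by Itô's formula, which gives $g=e^{-\varrho t}\{f+(\partial_t+\mathcal A-\varrho)\ell\}$. Section 6 treats two different base settlements.

**Observed outcomes and inverse objective.** A record is either "nobody stopped" or a date in $[0,T)$ together with the name of the stopper. Its law $P$ is encoded by
$$p_-(t)=P(\text{Max stopped by }t),\qquad p_+(t)=1-P(\text{Min stopped by }t).$$
Let $\|P-\tilde P\|=\max_\pm\sup_{t<T}|p_\pm(t)-\tilde p_\pm(t)|$. Let $\mathcal P$ be the set of laws giving positive probability to "nobody stopped".

A *corridor* is a pair $b_-<b_+$ of functions $[0,T)\to[-\infty,\infty]$, with $b_-$ upper and $b_+$ lower semicontinuous, such that $X$ stays in
$$D=\{(t,x):b_-(t)<x<b_+(t)\}$$
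throughout $[0,T)$ with positive probability. Let $\tau_b$ and $\vartheta_b$ be the hitting times, capped at $T$, of the closed *barriers* $\{x\le b_-\}$ and $\{x\ge b_+\}$. Put $\zeta_b=\tau_b\wedge\vartheta_b$. The *law of the corridor* is the law of the resulting record when $X_0\sim\nu$.

**Definition 1 (Implementation and generation).** *Transfers* implement *a corridor if*
$$J_{t,x}(\tau,\vartheta_b)\le J_{t,x}(\tau_b,\vartheta_b)\le J_{t,x}(\tau_b,\vartheta)$$
*for all $t,x,\tau,\vartheta$. They* generate *$P$ if they implement a corridor with law $P$.*

Threshold rules are the natural equilibria here. For continuous ordered payoffs, the first-contact times form a saddle point (Ekström & Peskir, 2008), and single crossing makes the contact sets half-lines. The inverse problem is to find all transfers that generate a given $P$.

## 4 IMPLEMENTATION OF AN ARBITRARY OUTCOME LAW

**Step 1: find the corridor.** For a corridor with law $P$, set
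$$F(t,x)=p_-(t)+\mathbb P(\zeta_b>t,\ X_t\le x).$$
If $P$ charges finitely many dates, one forward sweep computes $F$. Start from $F(0-,x)=\nu((-\infty,x])$ and solve $F_t=\mathcal BF$ between dates. At each date put
$$F(t-,b_\pm(t))=p_\pm(t),\qquad F(t,x)=\big(F(t-,x)\vee p_-(t)\big)\wedge p_+(t).\tag{1}$$
The first equation defines $b_\pm(t)$. At other times $b_\pm=\pm\infty$. General laws are reached by a limit.

**Step 2: reflect the state in the corridor.** For $t\le s<T$ define
$$B_{t,s}=\inf_{t\le r\le s}\varphi_{r,s}(b_+(r)),\qquad A_{t,s}=\sup_{t\le r\le s}\big\{\varphi_{r,s}(b_-(r))\wedge B_{r,s}\big\},$$
$$R^{t,x}_s=\big(\varphi_{t,s}(x)\wedge B_{t,s}\big)\vee A_{t,s},\qquad R^{t,x}_T=\limsup_{s\uparrow T}R^{t,x}_s.\tag{2}$$
This is the two-sided reflection formula of Burdzy et al. (2009), written along the flow. Set
$$V_P(t,x)=\mathbb E\Big[\int_t^Tg(s,R^{t,x}_s)\,ds+h(R^{t,x}_T)\Big],\qquad V_P(T,\cdot)=h.$$
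With finitely many dates, $R$ is the diffusion projected onto $[b_-,b_+]$ at each date, so one backward sweep computes $V_P$.

**Step 3: read off the transfers.** Put $\alpha_P(t)=V_P(t,-\infty)$ and $\beta_P(t)=V_P(t,+\infty)$. These equal $V_P(t,b_\pm(t))$ at finite boundary points.

**Theorem 1 (Identification from who stopped and when).** *Let $P\in\mathcal P$.*

*(i) Exactly one corridor $b$ has law $P$.*

*(ii) Transfers $(\alpha,\beta)$ generate $P$ if and only if*
$$\alpha\le\alpha_P\ \text{ with equality where }b_->-\infty,\qquad \beta\ge\beta_P\ \text{ with equality where }b_+<\infty.\tag{3}$$
*The game value is then $V_P$.*

*(iii) No pair of transfers generates two different laws.*

The only freedom in (3) concerns dates at which the player concerned never stops. The theorem holds for every admissible choice of $\mu,\nu,g,h$, so a single outcome law cannot also identify those primitives.

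## 5 LIPSCHITZ STABILITY AND THE RESPONSE LAW

Call $P$ *regular* if its boundaries extend to $C^2$ functions with $b_-<b_+$ on $[0,T]$, and $h$ is constant on each of $(-\infty,b_-(T)]$ and $[b_+(T),\infty)$. The last requirement is part of the terminal consistency condition of Anonymous (2026), and it always holds when $h=0$.

Fix $t_0\in(0,T)$ and write $\|\cdot\|_q$ for the norm of $L^q(t_0,T)$. Constants $C,c>0$ depend only on the primitives, $t_0$, the $C^2$ norms of $b_\pm$, and $\min(b_+-b_-)$.

**Theorem 2 (Lipschitz stability).** *Let $P$ be regular, and let $\tilde P\in\mathcal P$ be any law with $\|\tilde P-P\|\le\varepsilon\le\frac12$. Put $e(t)=\sup_x|V_{\tilde P}(t,x)-V_P(t,x)|$, which bounds the errors in both transfers. Then*
$$\|e\|_q\le Cq\,\varepsilon\quad(2\le q<\infty),\qquad \|e\|_\infty\le C\varepsilon\log(1/\varepsilon).$$

The proof uses the survivor density $m=F_x$ and the marginal value $w=\partial_xV_P$. When a game stops, it leaves the population with marginal value zero. Stopping therefore removes none of the product $wm$, however irregular the barrier is. Linearizing this conservation law gives a boundary condition in which the perturbed barrier does not appear.

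To state the result, take a smooth pair $H=(H_-,H_+)$ on $[0,T]$ and solve two linear problems in $D$, one after the other:
$$\begin{aligned}
&\phi^H_t=\mathcal B\phi^H, &&\phi^H(0,\cdot)=0, &&\phi^H=H_\pm\ \text{ on }x=b_\pm(t),\\
&u^H_t+\mathcal Au^H=0, &&u^H(T,\cdot)=0, &&m_x\,u^H_x=w_x\,\phi^H_x\ \text{ on }x=b_\pm(t).
\end{aligned}\tag{4}$$
Let $\mathcal TH$ be the pair of boundary traces of $u^H$.

**Theorem 3 (Response law).** *Let $P$ be regular and $2\le q<\infty$. Then $\mathcal T$ extends to a bounded linear map $C[0,T]^2\to L^q(t_0,T)^2$. If $\varepsilon_n\downarrow0$ and $P_n\in\mathcal P$ satisfy $(p_{n,\pm}-p_\pm)/\varepsilon_n\to H_\pm$ uniformly, with $H\in C[0,T]^2$, then*
$$\varepsilon_n^{-1}\big(\alpha_{P_n}-\alpha_P,\ \beta_{P_n}-\beta_P\big)\longrightarrow\mathcal TH\quad\text{in }L^q(t_0,T)^2 .$$

## 6 FROM EXACT LAWS TO FINITE SAMPLES

Let $\hat P_n$ be the empirical law of $n$ independent records. Applying Steps 1–3 to it gives $\hat\alpha_n,\hat\beta_n,\hat V_n$. By Theorem 1, the fitted game reproduces the sample exactly in equilibrium. If no record reaches the horizon, set the estimates to zero. Write $e_n(t)=\sup_x|\hat V_n(t,x)-V_P(t,x)|$.

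**Theorem 4 (Optimal recovery without the state).** *Let $P$ be regular, $2\le q<\infty$ and $n\ge2$.*

*(i) For every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$\|e_n\|_q\le Cq\sqrt{\frac{\log(2/\gamma)}n},\qquad \|e_n\|_\infty\le C\log n\,\sqrt{\frac{\log(2/\gamma)}n}.$$

*(ii) With $\mathbb B$ a standard Brownian bridge, $\sqrt n\,(\hat\alpha_n-\alpha_P,\hat\beta_n-\beta_P)$ converges in law in $L^q(t_0,T)^2$ to the Gaussian element $\mathcal T(\mathbb B\circ p_-,\mathbb B\circ p_+)$.*

*(iii) There are regular laws $Q_n$, whose boundaries converge to those of $P$ in $C^2$, such that every estimator $\check\alpha_n$ based on $n$ records satisfies*
$$\max_{Q\in\{P,Q_n\}}\mathbb E_Q\|\check\alpha_n-\alpha_Q\|_1\ge c\,n^{-1/2}.$$

Theorem 2 is deterministic. Corrupting a fraction $\eta$ of the records in any way therefore adds at most $Cq\eta$ to the $L^q$ bound.

**Two different base settlements.** Theorems 1(i), 2, 3 and 4(i)–(ii) do not use single crossing, beyond the existence of the limits in Step 3. They therefore also cover the general model of Anonymous (2026), given smooth data, $C^2$ boundaries and a known band inside the continuation region. Interpolate the two base settlements across that band to obtain a single $\ell$, and extend the resulting $g,h$ so that they are constant in $x$ far away. By Lemma 3 below, $V_P$ solves the normal form of that paper's Neumann problem. Hence $\alpha_P,\beta_P$ are its transfers, discounted to time zero.

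## 7 CONCLUSION

The date of termination and the identity of the stopper determine both players' incentives. Although the unknowns are functions and the state is never seen, two sweeps through the raw data recover them at the parametric rate. The rate results assume a scalar state and regular true boundaries, and they exclude a neighbourhood of the initial date. We have not determined whether the logarithm in the uniform bound is necessary.

**Appendix outline.** Appendix A proves Theorem 1. Appendix B proves Theorem 2 and contains the main new argument. Appendix C proves Theorems 3 and 4.

## A PROOF OF THE IDENTIFICATION THEOREM

**Proof roadmap.** The recursion (1) is a contraction, and this survives passage to general corridors. That gives uniqueness of the corridor, while compactness gives existence. We then verify the transfers by coupling and prove their uniqueness by an envelope argument.

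### A.1 From laws to corridors

**Lemma 1 (Convergence of hitting times).** *Let $c_n,c:[0,T)\to[-\infty,\infty]$ be upper semicontinuous. Suppose that $\{x\le c_n\}$ converges to $\{x\le c\}$ in the Kuratowski sense in $[0,T)\times\mathbb R$. If $X_0\sim\nu$, the hitting times capped at $T$ satisfy $\tau_n\to\tau$ almost surely. The same holds for upper barriers.*

*Proof.* If a subsequence of $\tau_n$ tends to $s<T$, then $X_s\le c(s)$. Hence $\liminf\tau_n\ge\tau$.

For rational $r<T$, we have $\tau\le r$ exactly when $X_0\le\max_{s\le r}\varphi_{0,s}^{-1}(c(s))$. The maximum is independent of $X_0$, so equality has probability zero. Thus, almost surely on $\{\tau\le r\}$, there are $s\le r$ and $z$ with $X_s<z<c(s)$. The point $(s,z)$ is a limit of points of the barriers $\{x\le c_n\}$, so $\limsup\tau_n\le r$. ∎

**Lemma 2 (The forward function).** *Let $b,\tilde b$ be corridors with laws $P,\tilde P$.*

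*(a) $D=\{p_-<F<p_+\}$.*

*(b) $\sup|F-\tilde F|\le\|P-\tilde P\|$.*

*(c) Run $Z_s=\varphi_{s,t}^{-1}(x)$ backward from $s=t$. This is a diffusion with generator $\mathcal B$. Let $\sigma\in[0,t]$ be a stopping time for it. If $Z<b_+$ on $(\sigma,t]$, then $F(t,x)\ge\mathbb EF(\sigma,Z_\sigma)$. If $Z>b_-$ on $(\sigma,t]$, the reverse inequality holds. In particular, $F$ is a smooth solution of $F_t=\mathcal BF$ in $D\cap\{t>0\}$.*

*Proof.* Outside $D$, the function $F$ equals $p_-$ or $p_+$. The set $D$ is relatively open and its sections are nonempty intervals. Hence every point of $D$ is the endpoint of a continuous graph in $D$ starting at time $0$. By the support theorem, the survivors at time $t$ charge every open subinterval of the section. This proves (a).

Suppose first that both corridors are *finite*, meaning infinite outside finitely many dates. If $(s,t]$ contains no date, then $F(t,x)=\mathbb EF(s,Z_s)$, because $X_t\le x$ is equivalent to $X_s\le Z_s$. At each date (1) holds. Both operations preserve the bound in (b). At a date, $F(t,x)\ge F(t-,x)$ if $x<b_+(t)$, and $F(t,x)\le F(t-,x)$ if $x>b_-(t)$. Optional sampling gives (c).

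For a general corridor, choose finite sets $S_n\uparrow S$. Let $S$ contain all atoms of $\zeta=\zeta_b$ in $[0,T)$, and the dates of a countable dense subset of each barrier. Keep the barriers only at dates in $S_n$, and denote the resulting objects by $\zeta_n,F_n$.

By Lemma 1 both hitting times converge. Since $b_-<b_+$, there are no ties before $T$, so the stopper is eventually the same. Also $\zeta_n\ge\zeta$, with equality when $\zeta\in S_n$. For every $\eta>0$, therefore,
$$\sup|F_n-F|\le\mathbb P(\text{stoppers differ})+\mathbb P(\zeta_n>\zeta+\eta)+\sup_{t<T}\mathbb P\big(\zeta\in[t-\eta,t]\setminus S_n\big).$$
The right side vanishes as $n\to\infty$ and then $\eta\to0$. So $F_n\to F$ uniformly, and likewise $p_{n,\pm}=F_n(\cdot,\pm\infty)\to p_\pm$. The truncated barriers lie inside the original ones, so (b) and (c) pass to the limit. ∎

**Proof of Theorem 1(i).** Uniqueness follows from Lemma 2(a) and (b).

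For finitely supported $P$, recursion (1) gives existence. Indeed, $F(t-,\cdot)$ is continuous and increases strictly from $p_-(t-)$ to $p_+(t-)$.

For general $P$, round the dates down to finer and finer grids and take the corresponding corridors. Along a subsequence both barriers converge in the Kuratowski sense. The limits have the form $\{x\le b_-\}$ and $\{x\ge b_+\}$, with the required semicontinuity. By Lemma 1, $(\tau_n,\vartheta_n)\to(\tau_b,\vartheta_b)$ almost surely. Hence
$$\mathbb P(\zeta_b=T)\ge P(\text{nobody stopped})>0.$$
This forces $b_-<b_+$, so $b$ is a corridor and there are no ties before $T$. For $\psi\in C_c([0,T))$ we get $\psi(\tau_n)1_{\{\tau_n<\vartheta_n\}}\to\psi(\tau_b)1_{\{\tau_b<\vartheta_b\}}$, and similarly for Min. Thus $b$ has law $P$. ∎

### A.2 From corridors to transfers

Write $V=V_P$. For a start at $(t,x)$, let $Y_s=\partial_x\varphi_{t,s}(x)=\exp\int_t^s\mu_x(r,X_r)\,dr$, and define
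$$w(t,x)=\mathbb E_{t,x}\Big[\int_t^{\zeta_b}g_x(s,X_s)Y_s\,ds+h'(X_T)Y_T1_{\{\zeta_b=T\}}\Big].\tag{5}$$
This function is bounded uniformly over corridors, and for $t<T$ it vanishes outside $D$.

**Lemma 3 (The backward function).** *For every corridor the following hold.*

*(a) $V(t,x)=\mathbb E[\int_t^\sigma g(s,R_s)ds+V(\sigma,R_\sigma)]$ for all stopping times $\sigma\in[t,T]$.*

*(b) For $s<T$ we have $b_-(s)\le R_s\le b_+(s)$. Moreover $R_s\ge X_s\wedge b_+(s)$ if $s\le\vartheta_b$, and $R_s\le X_s\vee b_-(s)$ if $s\le\tau_b$.*

*(c) $V(t,\cdot)$ is Lipschitz with derivative $w(t,\cdot)$ almost everywhere. In $D$, $V$ is smooth and $V_t+\mathcal AV+g=0$.*

*Proof.* By semicontinuity, the extrema in (2) reduce to countably many operations, so $R$ is measurable. Some continuous path on $[0,T]$ lies between the boundaries, so $R$ is pathwise bounded.

The flow commutes with maxima and minima. Hence, for $t\le r\le s$,
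$$B_{t,s}=\varphi_{r,s}(B_{t,r})\wedge B_{r,s},\qquad A_{t,s}=\big(\varphi_{r,s}(A_{t,r})\wedge B_{r,s}\big)\vee A_{r,s}.$$
These identities give $R_s^{t,x}=R_s^{r,R_r^{t,x}}$, and the strong Markov property gives (a).

The first claim of (b) is immediate from (2). If $s\le\vartheta_b$, then $\varphi_{r,s}(b_+(r))>X_s$ for all $r\in[t,s)$, so $B_{t,s}\ge X_s\wedge b_+(s)$. If $s\le\tau_b$, then in the same way $A_{t,s}\le X_s\vee b_-(s)$. This proves (b).

Finally, $\{A_{t,s}<X_s<B_{t,s}\}=\{\zeta_b>s\}$. So $x\mapsto R_s^{t,x}$ is Lipschitz with derivative $Y_s1_{\{\zeta_b>s\}}$. Letting $s\uparrow T$ in the integrated form gives the derivative $Y_T1_{\{\zeta_b=T\}}$ for $R_T$. Thus $V_x=w$. The equation follows from (a), since $R=X$ before $\zeta_b$. ∎

**Proof of Theorem 1(ii)–(iii).**

*Step 1 (sufficiency).* Assume (3). Since $V$ is nondecreasing in $x$, we have $\alpha\le V\le\beta$. Apply Lemma 3(a) with $\sigma=\tau\wedge\vartheta_b$. Before $\sigma$, and at $\sigma$ if $\sigma=T$, we have $R\ge X$. If Max stops, then $V(\sigma,R_\sigma)\ge\alpha(\sigma)$. If Min stops, then $R_\sigma=b_+(\sigma)$ and $V(\sigma,R_\sigma)=\beta(\sigma)$. Single crossing now gives $V(t,x)\ge J_{t,x}(\tau,\vartheta_b)$. Symmetrically, $V(t,x)\le J_{t,x}(\tau_b,\vartheta)$.

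*Step 2 (all implementing values have the same slope).* Let other transfers implement $b$, with payoff $\bar J$ and value $\bar V$. Fix $t$. Let $\tau^x,\vartheta^x$ be the hitting times from $(t,x)$, all driven by the same Brownian motion. The saddle inequalities give, for $x<z$,
$$(\bar J_{t,z}-\bar J_{t,x})(\tau^x,\vartheta^z)\le\bar V(t,z)-\bar V(t,x)\le(\bar J_{t,z}-\bar J_{t,x})(\tau^z,\vartheta^x).$$
The transfers cancel in both outer terms, so $\bar V(t,\cdot)$ is Lipschitz.

The times $\tau^x,\vartheta^x$, and the indicators that they equal $T$, are monotone in $x$. By Fubini's theorem, for almost every $x$ they are almost surely continuous at $x$. Dividing by $z-x$ and letting $z\downarrow x$ gives $\bar V_x=w$ almost everywhere. Hence $\bar V-V=c(t)$ for a deterministic function $c$ with $c(T)=0$.

*Step 3 (necessity).* Start from $\nu$. Let $M_t$ be the conditional expectation at time $t$ of the difference between the two payoffs under $(\tau_b,\vartheta_b)$. This is a continuous martingale. For each $t$ it equals $c(t)$ almost surely on the event $E=\{\zeta_b=T\}$, which has positive probability.

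On $E$, the quadratic variation $\langle M\rangle_T$ is a limit of deterministic sums, so it equals a constant $v$. By the Dambis–Dubins–Schwarz theorem, a Brownian motion then takes the fixed value $c(T)-c(0)$ at time $v$ with positive probability. So $v=0$, $M$ is constant on $E$, and $c\equiv0$.

Thus $\bar V=V$. Starting inside a barrier gives the equalities in (3). Stopping at once from a point of $D$ gives the inequalities.

*Step 4 (injectivity).* We have $w>0$ exactly on $D$. So the value, which is determined by the transfers, determines the corridor. ∎

## B PROOF OF THE STABILITY THEOREM

**Proof roadmap.** We first confine the effect of the perturbed barrier to a layer of width $\delta\approx\sqrt\varepsilon$. The conservation law then yields an approximate form of the boundary condition in (4) on the inner edge of the layer. Its main error is the time derivative of a small function. Two linear estimates complete the proof.

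**Conventions.** Tildes mark the objects belonging to $\tilde P$. Put
$$\phi=\tilde F-F,\qquad u=\tilde V-V.$$
Then $|\phi|\le\varepsilon$ by Lemma 2, and $|u|\le C$. We may therefore assume that $\varepsilon$ is small.

Let $t_1=t_0/2$ and $L=\frac14\min(b_+-b_-)$. We use the coordinate $y=x-b_-(t)$, with time derivatives taken at fixed $y$, and write $a=\mu-\dot b_-$. Every statement has a mirror image at the upper boundary, and we use both. In $D\cap\tilde D$,
$$\phi_t=\tfrac12\phi_{yy}-a\phi_y,\qquad u_t=-\tfrac12u_{yy}-au_y.\tag{6}$$
Let $D^\delta=\{b_-+\delta<x<b_++(-\delta)\}$, and let $u^*(t)$ be the supremum of $|u(t,\cdot)|$ over its section at time $t$. Fix a smooth cutoff $\theta(y)$ equal to $1$ for $y\le L/2$ and to $0$ for $y\ge L$.

**Regularity of the true solution.** The functions $m=F_x$ and $w$ vanish on the lateral boundary. For $t\ge t_1$, the gradients $m_y,w_y$ are bounded and uniformly Hölder continuous on $\overline D$, and
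$$|m_{ty}|\le C,\qquad |w_t|\le C,\qquad |w_{ty}|\le C(T-t)^{-1/2},\qquad \dot p_-=\tfrac12m_y(t,0)\ge c.\tag{7}$$

These are standard facts (Lieberman, 1996). After straightening the corridor, $m$ and $w$ solve Dirichlet problems with zero lateral data and with coefficients Lipschitz in time and smooth in space. The terminal datum $h'$ of $w$ vanishes at both ends. So $w$, and $m$ away from $t=0$, lie in $W^{1,2}_p$ for all $p<\infty$.

By difference quotients, their time derivatives solve the same problems with sources in $L^p$, and $w_t$ has a bounded terminal datum. For $p>3$ such a source contributes a bounded gradient, and a bounded terminal datum contributes a gradient $O((T-t)^{-1/2})$. The lower bound in (7) is Hopf's lemma.

For all small $\delta\ge0$, the ratio $k(t)=w_y(t,\delta)/m_y(t,\delta)$ consequently satisfies $\|k\|_\infty+\|k'\|_1\le C$.

### B.1 The boundary layer

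Let $\omega(r)$ be the supremum, over $t$ and both boundaries, of the oscillation of $\phi$ on
$$\{(s,y):\ t_1\le s<T,\ |s-t|\le r^2,\ y\le2r\}.$$
Fix a small constant $\kappa\in(0,1)$, chosen in the next proof. Call $\delta$ *admissible* if
$$\varepsilon\le\delta\le\sqrt{2\varepsilon/\kappa},\qquad \omega(r)\le\kappa\,\delta^{3/2}r^{1/2}\quad\text{for all }r\ge\delta.\tag{8}$$
Since $\omega\le2\varepsilon$, the choice $\delta=\sqrt{2\varepsilon/\kappa}$ is always admissible. Smaller choices are needed only in Appendix C.

**Lemma 4 (Layer estimates).** *Let $\delta$ be admissible. For times in $[t_1,T)$:*

*(a) $\tilde b_-<b_-+\delta/2$, and $\int_{y\le\delta}\tilde m\,dy\le C\delta^2$;*

*(b) every closed time interval of length $\delta^2$ contains a date $s$ with $\tilde b_-(s)\ge b_-(s)-\delta$;*

*(c) $|\tilde w-w|\le C\delta$;*

*(d) the oscillation of $u(t,\cdot)$ on $\{y\le\delta\}$ is at most $C\delta^2$.*

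*For $t\ge t_0$, $\delta\le y\le L$ and $j=1,2,3$, we also have*
$$|\partial_y^j\phi|\le C\delta^{3/2}y^{1/2-j}.\tag{9}$$

*Proof. Step 1 (the fitted barrier does not intrude far).* We have
$$\tilde F-\tilde p_-=(F-p_-)+\phi(t,y)-\phi(t,-\infty).$$
By (7), $F-p_-$ is comparable to $y^2$ for small $y>0$. For $y\le2\delta$, the last two terms together are at most $\kappa\delta^2$ in absolute value. Taking $y=\delta/2$ and $y=\delta$ gives (a) for small $\kappa$. Interior estimates for $\phi_t=\mathcal B\phi$ on parabolic cylinders of radius $cy$ then give $|\partial_y^j\phi|\le Cy^{-j}\omega(y)$, which is (9).

*Step 2 (the fitted barrier has no long gaps).* Suppose (b) fails on $[t-\delta^2,t]$. The box over this interval with $-\delta\le y\le0$ then lies in $\tilde D$, and $F=p_-$ on it. Run $Z$ backward from $(t,-\delta/2)$ until it leaves the box at time $\sigma$. Lemma 2(c) and (7) give
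$$\phi(t,-\delta/2)-\mathbb E\phi(\sigma,Z_\sigma)=-\mathbb E[p_-(t)-p_-(\sigma)]\le-c\,\mathbb E[t-\sigma]\le-c\delta^2.$$
Here $c$ does not depend on $\kappa$. For small $\kappa$ this contradicts $\omega(\delta)\le\kappa\delta^2$.

*Step 3 (marginal values).* If $t+2\delta^2<T$, use (b) to choose a date $s=s(t)\in[t+\delta^2,t+2\delta^2]$. Otherwise let $s=T$. In both cases $\tilde w(s,\cdot)=0$ on $\{y\le-\delta\}$.

Put $\Lambda=\sup|\mu_x|$, and let $\Omega<\infty$ be the supremum of $e^{\Lambda t}|\tilde w-w|$ over $[t_1,T]\times\mathbb R$. By (5) and (a), $Y(\tilde w-w)$ is a martingale while $X$ stays in $D^\delta$, and it vanishes at $T$. So it suffices to bound $e^{\Lambda t}|\tilde w-w|$ at points with $y\le\delta$ and their mirror images.

At such a point $|w|\le C\delta$ and $\mathbb E|w(s,X_s)|\le C\delta$. Moreover
$$|\tilde w(t,x)|\le C\delta^2+e^{\Lambda(s-t)}\,\mathbb E|\tilde w(s,X_s)|.$$
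If $s=T$, then $\tilde w=w$ at time $s$. Otherwise $X_s$ lands in $\{y\le-\delta\}$ with probability at least a fixed $\pi_0>0$. In both cases $e^{\Lambda t}|\tilde w-w|\le C\delta+(1-\pi_0)\Omega$. Thus $\Omega\le C\delta$, which is (c).

*Step 4 (values).* By (c) and the choice of $s$, the function $\tilde V(s,\cdot)$ differs from the constant $\tilde V(s,-\infty)$ by at most $C(\delta+y_+)^2$. Start $\tilde R$ at time $t$ from any $y\le\delta$. By (2) and (a), its $y$-coordinate at time $s$ is at most
$$\delta+C\delta^2+\sup_{t\le r\le s}(W_s-W_r).$$
Lemma 3(a) gives $\tilde V(t,x)=\tilde V(s,-\infty)+O(\delta^2)$, uniformly over these starting points. The oscillation of $V(t,\cdot)$ on $\{y\le\delta\}$ is also $O(\delta^2)$, since $|w|\le Cy_+$. This proves (d). ∎

### B.2 The conservation law

Define the flux $\mathsf j[w,m]=\tfrac12(wm_y-mw_y)-awm$ and the Abel operator
$$\mathcal Kf(t)=\int_t^T(s-t)^{-1/2}f(s)\,ds.$$
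Inside $\mathcal K$, spatial derivatives are always evaluated at $y=\delta$.

**Lemma 5 (Transmission estimate).** *For admissible $\delta$, $2\le q\le\infty$ and $\delta^2\le r\le1$,*
$$\|\mathcal K(u_y-k\phi_y)\|_q\le C\delta\Big(\sqrt r+\frac{\varepsilon+\|u^*\|_q}{\sqrt r}\Big).\tag{10}$$

*Proof. Step 1 (an exact balance).* We claim that both $(w,m)$ and $(\tilde w,\tilde m)$ satisfy
$$\frac d{dt}\int_{-\infty}^\delta wm\,dy=\mathsf j[w,m](t,\delta)-\int_{-\infty}^\delta(a_yw+g_y)\,m\,dy.\tag{11}$$
The proof uses no regularity of the corridor. Start $X$ from $\nu$. By (5), the process
$$\int_0^{t\wedge\zeta_b}g_xY_s\,ds+Y_t\,w(t,X_t)1_{\{t<\zeta_b\}}$$
is a bounded right-continuous martingale in a Brownian filtration. It is therefore a stochastic integral. Itô's formula inside $D$ identifies the integrand as $Yw_x$ before $\zeta_b$, and the integrand is zero afterwards. Hence $\Xi_t=w(t,X_t)1_{\{t<\zeta_b\}}$ satisfies
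$$d\Xi_t=1_{\{t<\zeta_b\}}\big\{-(\mu_xw+g_x)\,dt+w_x\,dW_t\big\},$$
with no jump at $\zeta_b$.

Let $\chi(y)$ be smooth, equal to $1$ for $y\le\delta$ and to $0$ slightly above $\delta$. The product rule for $\chi\,\Xi$ gives
$$\frac d{dt}\int\chi wm=\int\big(\tfrac12\chi''w+a\chi'w+\chi'w_y\big)m-\int\chi(a_yw+g_y)m.$$
After an integration by parts, the first integral on the right is $-\int\chi'\,\mathsf j[w,m]$. Letting $\chi\downarrow1_{\{y\le\delta\}}$ proves (11).

*Step 2 (subtracting the two balances).* Let $E(t)=\int_{-\infty}^\delta(\tilde w\tilde m-wm)\,dy$. Lemma 4(a) and (c) give $|E|\le C\delta^3$. They also give, at $y=\delta$,
$$E'=\mathsf j[u_y,m]+\mathsf j[w,\phi_y]+\mathsf j[u_y,\phi_y]+O(\delta^2).$$
By (6), the two linear terms sum to
$$\tfrac12(m_yu_y-w_y\phi_y)+mu_t+w\phi_t.$$
For the quadratic term, (6) gives $(u_y\phi_y)_t=\partial_y\mathsf j[u_y,\phi_y]-a_yu_y\phi_y$. Multiplying by $\theta$ and integrating over $[\delta,L]$ yields $\mathsf j[u_y,\phi_y](t,\delta)=-Q_1'-Q_0$, where
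$$Q_1=\int_\delta^L\theta u_y\phi_y\,dy,\qquad Q_0=\int_\delta^L\big(\theta'\,\mathsf j[u_y,\phi_y]+\theta a_yu_y\phi_y\big)\,dy.$$
Integrate by parts to move all derivatives off $u$. By (9), $|\phi_y|\le C\delta$ and $\int_\delta^L|\phi_{yy}|\,dy\le C\delta$. On the support of $\theta'$, the first three derivatives of $\phi$ are $O(\delta)$. Therefore $|Q_0|+|Q_1|\le C\delta u^*$.

Collecting terms, at $y=\delta$ we have
$$\tfrac12(m_yu_y-w_y\phi_y)=(E+Q_1-mu-w\phi)'+m_tu+w_t\phi+Q_0+O(\delta^2).$$
By (7), $m$, $m_t$ and $w$ are $O(\delta)$ there, and $|w_t|\le C\min\{1,\delta(T-t)^{-1/2}\}$. Divide by $m_y/2$, which is Lipschitz in time and bounded below. Using $c\delta^2\le\varepsilon\le\delta$, we obtain
$$u_y-k\phi_y=G_1'+G_0,$$
$$|G_1|\le C\delta(\varepsilon+u^*),\qquad |G_0|\le C\delta\big(u^*+\min\{1,\delta(T-t)^{-1/2}\}\big).$$

*Step 3 (applying $\mathcal K$).* Since $\mathcal K[(T-\cdot)^{-1/2}]=\pi$, we have $\|\mathcal KG_0\|_q\le C\delta(\delta+\|u^*\|_q)$. This is within the bound (10).

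Each of $u_y$, $\phi_y$ and $G_0$ is $O(\delta)$, so $|G_1'|\le C\delta$. The function $u$ is smooth up to $t=T$ on $\overline{D^\delta}$ and vanishes there at $T$, so $|G_1(T-)|\le C\delta\varepsilon$. Split the integral $\mathcal KG_1'(t)$ at $(t+r)\wedge T$ and integrate the far part by parts. This gives
$$\|\mathcal KG_1'\|_q\le C\sqrt r\,\|G_1'\|_\infty+Cr^{-1/2}\big(\|G_1\|_q+|G_1(T-)|\big),$$
and (10) follows. ∎

### B.3 Two linear estimates

**Lemma 6.** *Let $\delta\ge0$ be small. Let $u,\phi$ be any solutions of (6) in $D^\delta\cap\{t\ge t_0\}$ that are bounded and continuous up to the boundary, together with their spatial gradients. Suppose $u(T,\cdot)=0$. Then:*

*(a) $\|u^*\|_q\le C\sum\|\mathcal Ku_y\|_q$ for $2\le q\le\infty$, where the sum is over both boundaries;*

*(b) $\|\mathcal K(k\phi_y)\|_q\le Cq\sup|\phi|$ for $2\le q<\infty$.*

*Proof. Step 1 (a half-line formula).* Suppose $z_t-\frac12z_{yy}=\partial_yf_1+f_0$ for $y>0$ and $0<t\le T$, with all functions vanishing for large $y$. Green's formula with the Neumann heat kernel, and one integration by parts in $f_1$, give
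$$z(t,y)=-\int_0^t\frac{e^{-y^2/2(t-s)}}{\sqrt{2\pi(t-s)}}\,z_y(s,0)\,ds+O\Big(\sup|z(0,\cdot)|+\int_0^t\frac{\sup_y(|f_0|+|f_1|)}{\sqrt{t-s}}\,ds\Big).\tag{12}$$

*Step 2 (proof of (a)).* Reverse time and place the origin at $y=\delta$. Apply (12) to $\theta u$ at the lower boundary and to $(1-\theta)u$ at the upper one. In both cases $f_0$ and $f_1$ are bounded multiples of $u$.

The kernel in (12) is the convolution in time of $(2\pi t)^{-1/2}$ with the Brownian first-passage density to level $y$. These densities are dilates of one function that has an integrable decreasing majorant. Writing $\mathcal M$ for the Hardy–Littlewood maximal operator on $(t_0,T)$, we get
$$u^*\le C\sum\mathcal M(\mathcal Ku_y)+C\,\mathcal Ku^*.$$
The operator $\mathcal M$ is bounded on $L^q$ uniformly in $q\ge2$ (Stein, 1970). Also $\|e^{\lambda t}\mathcal Kf\|_q\le\sqrt{\pi/\lambda}\,\|e^{\lambda t}f\|_q$. A large fixed $\lambda$ absorbs the last term and proves (a).

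*Step 3 (proof of (b)).* Normalize $\sup|\phi|=1$. Applying (12) to $\theta\phi$ at $y=\delta$ shows that
$$\Psi(s)=\int_{t_0}^s(s-r)^{-1/2}\phi_y(r,\delta)\,dr$$
is bounded by $C$. For $S\in(t_0,T]$ and almost every $t\in(t_0,S)$, the classical relation between left and right Abel integrals (Samko et al., 1993, §11) reads
$$\int_t^S\frac{\phi_y(s,\delta)}{\sqrt{s-t}}\,ds=\frac1\pi\,\mathrm{p.v.}\!\int_{t_0}^S\sqrt{\frac{S-t}{S-s}}\ \frac{\Psi(s)}{s-t}\,ds.\tag{13}$$
It follows by superposition from an elementary integral: $\mathrm{p.v.}\int_r^S[(S-s)(s-r)]^{-1/2}(s-t)^{-1}ds$ equals $\pi[(r-t)(S-t)]^{-1/2}$ for $t<r$, and $0$ for $r<t<S$.

The kernel on the right of (13) splits as
$$\frac1{s-t}+\frac1{\sqrt{S-s}\,\big(\sqrt{S-t}+\sqrt{S-s}\big)}.$$
The first part is the Hilbert transform, whose $L^q$ norm is at most $Cq$ for $q\ge2$ (Stein, 1970). The second part has $s$-integral $2\log\big(1+\sqrt{(S-t_0)/(S-t)}\big)$, whose $L^q$ norm is also at most $Cq$. Hence
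$$\|\mathcal K(1_{(t_0,S)}\phi_y)\|_q\le Cq\quad\text{uniformly in }S.$$
Write $k=k(T-)-\int_{t_0}^Tk'(S)1_{(t_0,S)}\,dS$ and apply Minkowski's inequality. ∎

### B.4 Proof of Theorem 2

Take $\delta=\sqrt{2\varepsilon/\kappa}$ and $r=K^2\delta^2$, where $K\ge1$. For $q<\infty$, Lemmas 5 and 6 give
$$\|u^*\|_q\le Cq\varepsilon+CK\delta^2+\frac CK\big(\varepsilon+\|u^*\|_q\big).$$
Fix $K$ so that $C/K\le\frac12$. For small $\varepsilon$ we have $r\le1$, as Lemma 5 requires. Thus $\|u^*\|_q\le Cq\varepsilon$.

For $q=\infty$, note that $k\phi_y$ is bounded, so $\mathcal K(k\phi_y)$ is $\frac12$-Hölder with constant $C$. Averaging over intervals of length $\varepsilon^2$ and using Lemma 6(b) gives, for every finite $q\ge2$,
$$\|\mathcal K(k\phi_y)\|_\infty\le C\varepsilon+Cq\,\varepsilon^{1-2/q}.$$
With $q=\log(1/\varepsilon)$, this is at most $C\varepsilon\log(1/\varepsilon)$. The same absorption then gives $\|u^*\|_\infty\le C\varepsilon\log(1/\varepsilon)$.

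Finally, $e\le u^*+C\delta^2$ by Lemma 4(d). ∎

## C PROOFS OF THE RESPONSE LAW AND THE STATISTICAL RESULTS

### C.1 Proof of Theorem 3

For smooth $H$, the Neumann data in (4) are continuous on $[t_0,T]$. They vanish at $T$, because $h''(b_\pm(T))=0$. So $u^H$ and $u^H_x$ are continuous up to the boundary. Lemma 6 with $\delta=0$ gives $\|\mathcal TH\|_q\le Cq\sup|H|$, and $\mathcal T$ extends by density.

Now let $H$ be as in the theorem. Rescaling $\varepsilon_n$, we may assume $\|P_n-P\|\le\varepsilon_n$. Use the notation of Appendix B with $\tilde P=P_n$ and $\varepsilon=\varepsilon_n$. The Dirichlet solution $\phi^H$ is defined for continuous $H$, and we extend it by $H_\pm(t)$ outside $D$.

*Step 1 (the forward error converges).* We show that $\phi/\varepsilon\to\phi^H$ uniformly on $[t_1,T)\times\mathbb R$.

Fix $t'>0$ and a small $\rho>0$. Start $Z$ backward from a point with $t\ge t'$ and $y\le\rho$. Let $\sigma$ and $\tilde\sigma$ be its hitting times of the true and the fitted lower barrier. Cut both off when $Z$ reaches $y=L$ or after a time $\rho$. For large $n$, Lemma 4(a), applied with a smaller $t_0$, keeps $Z$ below both upper barriers. Lemma 2(c) then gives
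$$\mathbb E\phi(\sigma,Z_\sigma)\le\phi(t,x)\le\mathbb E\phi(\tilde\sigma,Z_{\tilde\sigma}).$$
On the true barrier $\phi\ge\tilde p_--p_-$, and on the fitted barrier $\phi\le\tilde p_--p_-$.

With probability tending to one as $\rho\to0$, the path reaches $\{y\le-2\rho\}$ within time $\rho/2$ and before reaching $L$, and then stays below $-\rho$ for a time $\rho^3$. On this event it hits the true barrier before the cutoff. For large $n$ it also hits the fitted barrier, by Lemma 4(b). Hence
$$\lim_{\rho\to0}\ \limsup_n\ \sup_{t\ge t',\,y\le\rho}\big|\phi/\varepsilon-H_-(t)\big|=0,\tag{14}$$
and likewise at the upper boundary.

On $D^\rho$, the functions $F-p_-$ and $p_+-F$ are bounded below. So $\overline{D^\rho}\cap\{t<T\}\subset\tilde D$ for large $n$. There $\phi/\varepsilon-\phi^H$ is bounded, vanishes at time $0$, and equals its expected value at the backward exit point. Starting from $t\ge t_1$, the probability of a lateral exit during $(0,t')$ tends to zero with $t'$, uniformly in $\rho$. Together with (14), this proves the claim.

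*Step 2 (a thinner layer).* The limit $\phi^H$ is uniformly continuous for $t\ge t_1$, and constant in $x$ on each side of $D$. So $\omega(K\sqrt\varepsilon)=o(\varepsilon)$ for each fixed $K$.

Fix $\eta\in(0,1)$ and put $\delta=\eta\sqrt\varepsilon$. If $K$ is large, the bound on $\omega(r)$ in (8) holds for $r\ge K\sqrt\varepsilon$, because $\omega\le2\varepsilon$. For $\delta\le r\le K\sqrt\varepsilon$ it holds once $n$ is large. Thus $\delta$ is admissible. Lemma 5 with $r=\varepsilon$, together with Theorem 2, gives
$$\|\mathcal K(u_y-k\phi_y)\|_q\le Cq\,\eta\,\varepsilon.\tag{15}$$

*Step 3 (identifying the limit).* Choose a smooth $\bar H$ with $\sup|\bar H-H|\le\eta$, and let $\bar\phi,\bar u$ solve (4) for $\bar H$. At $y=\delta$,
$$(u-\varepsilon\bar u)_y=(u_y-k\phi_y)+k(\phi-\varepsilon\bar\phi)_y+\varepsilon(k\bar\phi_y-\bar u_y).$$
Apply $\mathcal K$ and take $L^q$ norms. The first term is controlled by (15). The second is at most $Cq(\eta+o(1))\varepsilon$, by Lemma 6(b) and Step 1. The third is $o(\varepsilon)$, by the boundary condition in (4) and continuity up to the boundary. Lemma 6(a) gives
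$$\limsup_n\|(u/\varepsilon-\bar u)^*\|_q\le Cq\,\eta.$$
By Lemma 4(d), each transfer error differs from the value of $u$ at the corresponding edge of $D^\delta$ by $O(\eta^2\varepsilon)$. Also $\|\mathcal T\bar H-\mathcal TH\|_q\le Cq\eta$. Letting $\eta\to0$ finishes the proof. ∎

### C.2 Proof of Theorem 4

*Step 1 (upper bounds).* Order the records as follows: Max's stops by increasing date, then "nobody stopped", then Min's stops by decreasing date. The numbers $p_\pm(t)$ are then values or left limits of a single distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$\mathbb P(\|\hat P_n-P\|>\varepsilon)\le2e^{-2n\varepsilon^2}.$$
Apply Theorem 2 with $\varepsilon^2=\log(2/\gamma)/2n$. If $\varepsilon>\frac12$, or if $\hat P_n\notin\mathcal P$ while $\|\hat P_n-P\|\le\varepsilon$, then $\varepsilon\ge c$ and the bounds hold because $e_n\le C$. This proves (i).

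*Step 2 (limit law).* By Donsker's theorem, $\sqrt n(\hat p_{n,\pm}-p_\pm)$ converges in law in the uniform norm to $\mathbb B\circ p_\pm$. This limit has paths in $C[0,T]^2$. Theorem 3 states that $P\mapsto(\alpha_P,\beta_P)$ is Hadamard differentiable tangentially to that space. The functional delta method (van der Vaart & Wellner, 1996, Theorem 3.9.4) gives (ii).

*Step 3 (lower bound).* Let $\Lambda=\sup|\mu_x|$. Choose a smooth $\xi$ with $\xi(0)=0$ and $\xi(t)=(T-t)e^{-\Lambda t}$ on $[t_0,T]$. For $\lambda\in[0,1]$, the corridor $b_\pm+\lambda\xi$ has a regular law $P^\lambda$.

This is also the law of the record of $X-\lambda\xi$ in the corridor $b$. That process has initial law $\nu$ and drift
$$\mu^\lambda(t,x)=\mu(t,x+\lambda\xi)-\lambda\dot\xi=\mu(t,x)+O(\lambda).$$
By Girsanov's theorem, the Kullback–Leibler divergence of $P^\lambda$ from $P$ is at most $C\lambda^2$.

On $[t_0,T]$ we have $\dot\xi\le-\Lambda\xi$, and so $\mu^\lambda\ge\mu$. Formula (2) is monotone in the flow. The reflected processes started on the two lower boundaries at a time $t\ge t_0$ therefore satisfy $R^\lambda_s\ge R_s+\lambda\xi(s)$. They stay in a compact set on which $g_x\ge c$, and $h$ is nondecreasing. Hence
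$$\alpha_{P^\lambda}(t)-\alpha_P(t)\ge c\lambda(T-t)^2.$$

Take $Q_n=P^\lambda$ with $\lambda=c_0n^{-1/2}$ and $c_0$ small. By Pinsker's inequality, the two laws of $n$ records are within $\frac12$ in total variation. The two transfers are at least $cn^{-1/2}$ apart in $L^1(t_0,T)$. Le Cam's two-point inequality gives (iii). ∎
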